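# Minimizing regret in the general case: exact exponential bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rustichini proved that a player who sees only random signals can make his average regret vanish, with failure probabilities that decay at any subexponential rate. We determine the exponential bounds exactly. For every finite game, a one-stage formula gives the critical slope δ above which the probability that cumulative regret ever exceeds nδ + z can be made O(e^{−ηz}). We also find the leading term of this slope as η tends to zero. Two consequences concern the games where convergence is slowest: the exact order (log log n / n)^{1/3} of almost sure convergence and, under a regularity condition, the best constant in Rustichini's tail bound.

JEL Classification: C73, D81, D83.

Keywords: Regret, Partial Monitoring, Large Deviations, Iterated Logarithm.

## 1 Introduction

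Hannan [6] showed that a player who observes his opponent's actions can do as well, in the long run, as if he had known their frequencies. Rustichini [15] treated a player who observes only a random signal. The benchmark is then the worst best-reply payoff among the frequencies that generate the same signals, and he proved that it can always be attained. His theorem gives no speed of convergence. He asked how the speed depends on the payoff and signal matrices.

Later work determined the order of the speed. Lugosi, Mannor and Stoltz [13] obtained n^{−1/5}, up to logarithms. Perchet [14] obtained n^{−1/3}, together with deviation bounds, and Kwon and Perchet [9] extended this rate to approachability. The exponent 1/3 is optimal for some games (Cesa-Bianchi, Lugosi and Stoltz [2]).

Two papers are closest to ours. Lattimore [10] characterized, for each game, the exponent of expected regret against opponents who do not react to the play. His result leaves subpolynomial factors undetermined, and shows that at this precision stationary opponents are the worst. Foster, Rakhlin, Sekhari and Sridharan [3] bounded ordinary regret with high probability, against opponents who do react, by a one-stage quantity built on the Hellinger distance. Their bounds are not exact, and their lower bounds require observed payoffs.

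Here we give a characterization with no gap, for every finite game and against all opponents. It identifies the exponential growth rate of the optimal exponential moments of regret, and with it the exponential tail bounds that a strategy can guarantee.

Our strategy is a form of exploration by optimisation (Lattimore and Szepesvári [12], Lattimore and György [11]). As in [1] and [3], it uses estimates biased so as to control an exponential moment. The new step is a multiplicative one-stage problem whose dual is a power mean. As the order of the mean tends to zero, the upper bound meets a lower bound given by Hölder's inequality.

## 2 Description of the game

Players I and II have finite action sets $S$ and $T$, and $B$ is a finite set of signals. In period $k=1,2,\dots$ they simultaneously choose $s_k$ and $t_k$. Player II, who minimizes, pays $G(s_k,t_k)$. A signal $b_k$ is then drawn from $Q(s_k,t_k)\in\Delta(B)$.

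A strategy $\tau$ of player II may use his own past actions and the past signals. A strategy $\sigma$ of player I may use the entire past. We call $\sigma$ *stationary* if it draws the actions independently from a fixed distribution.

Write $G_t$ for column $t$ of $G$. For a row vector $h\in\mathbb R^S$ put $hQ(t,b)=\sum_s h(s)Q(s,t)(b)$. For $x\in\Delta(S)$ define
$$v(x)=\min_t xG_t,\qquad c_t(x)=xG_t-v(x),\qquad \Phi(x)=\max\{v(x'):x'\in\Delta(S),\ x'Q=xQ\}.$$
If $f_n$ is the frequency vector of $s_1,\dots,s_n$, the cumulative regret is
$$R_n=\sum_{k\le n}G(s_k,t_k)-n\Phi(f_n).$$
Monitoring is *statistically perfect* if $\Phi=v$. In that case $R_n$ is the ordinary regret.

The function $\Phi$ is concave and piecewise linear (section 4.1). Its *pieces* are the distinct linear functions $x\mapsto x\ell_i$, $i\in I$, that agree with it on some nonempty open subset of $\Delta(S)$. Put $m=|I|$ and
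$$G^i(s,t)=G(s,t)-\ell_i(s),\qquad R_n^i=\sum_{k\le n}G^i(s_k,t_k).$$
Then $R_n=\max_i R^i_n$.

## 3 Minimizing regret: the main result

Since $\Phi$ is Lipschitz, the precise form of the earlier theorem ([15], Proposition 5.6) can be written as follows.

**Theorem 3.1 (Rustichini).** *For every positive sequence $\varepsilon_n\to0$ there are $\delta_n\to0$ and $\tau$ such that, for all $\sigma$ and $n$,*
$$P_{\sigma,\tau}(R_k>k\delta_k\text{ for some }k\ge n)\le e^{-n\varepsilon_n}.$$

Our result uses two quantities of the stage game. Given $\eta>0$ and $\mathbf x=(x_i)_{i\in I}\in\Delta(S)^I$, let
$$A_i(t,b)=\sum_s x_i(s)\,Q(s,t)(b)\,e^{\eta G^i(s,t)}.\tag{3.1}$$
With $0^0=1$, the first quantity is
$$D(\eta)=\frac1\eta\log\ \max_{p\in\Delta(I),\ \mathbf x}\ \min_{t\in T}\ \sum_{b\in B}\prod_{i\in I}A_i(t,b)^{p_i}.\tag{3.2}$$
The sum over $b$ is a Hellinger transform of the signal distributions, tilted by regret.

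The second quantity is a local version of the first. For $x\in\Delta(S)$, let $K_x$ be the cone of vectors $h$ with $\sum_s h(s)=0$ and $h(s)\ge0$ whenever $x(s)=0$. Suppressing the dependence on $x$, put
$$V_t(h)=\frac12\sum_b\frac{(hQ(t,b))^2}{xQ(t,b)},$$
where $0/0=0$ and $a/0=\infty$ for $a>0$.

A *perturbation* consists of $x\in\Delta(S)$, a probability $p\in\Delta(I)$ with support $J$, and vectors $h_i\in K_x$ for $i\in J$, with mean $\bar h=\sum p_ih_i$, such that
$$x\ell_i=v(x)\quad(i\in J),\qquad \sum_{i\in J}p_iV_t(h_i-\bar h)\le c_t(x)\quad(t\in T).\tag{3.3}$$
Thus no action gives more information about $i$ than it costs. The *gain* of the perturbation is
$$\Gamma=\min_{t:\,c_t(x)=0}\ \sum_{i\in J}p_i\,h_iG^i_t .$$
Let $\kappa$ be the supremum of all gains. Section 4.3 shows that $0\le\kappa<\infty$.

**Theorem 3.2 (Main Result).** *Consider any finite game and any $\eta>0$.*

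*i. If $\delta>D(\eta)$, there are a strategy $\tau$ and a constant $C$ such that, for all $\sigma$ and all $z\ge0$,*
$$P_{\sigma,\tau}(R_n\ge n\delta+z\text{ for some }n)\le Ce^{-\eta z}.\tag{3.4}$$

*ii. If $\delta<D(\eta)$, no such $\tau$ and $C$ exist, even if player I must be stationary.*

*iii. The optimal exponential moments satisfy*
$$\lim_{n\to\infty}\frac1{n\eta}\log\ \inf_\tau\sup_\sigma E_{\sigma,\tau}\,e^{\eta R_n}=D(\eta).$$

*iv. $D(\eta)/\sqrt\eta\to\kappa$ as $\eta\to0$.*

We draw two consequences in the form of Theorem 3.1. Call a perturbation *centered* if $\bar hQ=0$, and let $\kappa_0\le\kappa$ be the supremum of the gains of centered perturbations.

Call the game *regular* if, for every $J\subseteq I$ with $|J|\ge2$, the set
$$F_J=\{x\in\Delta(S):x\ell_i=v(x)\text{ for all }i\in J\}$$
is empty or contains a completely mixed point. Lemma 4.1 shows that $\kappa_0=\kappa$ in regular games. It also shows that every nondegenerate game with statistically perfect monitoring is regular.

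Let $d(n,\varepsilon)$ be the infimum of the $\delta\ge0$ for which some $\tau$ guarantees, against all $\sigma$,
$$P_{\sigma,\tau}(R_k>k\delta\text{ for some }k\ge n)\le e^{-n\varepsilon}.$$

**Theorem 3.3.** *As $\varepsilon\to0$ and $n\varepsilon\to\infty$,*
$$\Big(\frac{27\kappa_0^2}{4}\Big)^{1/3}\le\liminf\frac{d(n,\varepsilon)}{\varepsilon^{1/3}}\le\limsup\frac{d(n,\varepsilon)}{\varepsilon^{1/3}}\le\Big(\frac{27\kappa^2}{4}\Big)^{1/3}.$$
*The lower limit is positive whenever $\kappa>0$. In a regular game the limit exists and equals $(27\kappa^2/4)^{1/3}$.*

**Theorem 3.4.** *i. Let $\varepsilon_n\ge0$ be nonincreasing with limit $0$, and let $n\varepsilon_n$ be nondecreasing. Take $c>(243\kappa^2/16)^{1/3}$ and*
$$\delta_n=c\Big(\varepsilon_n+\frac{\log\log(n+3)}{n}\Big)^{1/3}.$$
*Then some $\tau$ satisfies*
$$\sup_\sigma P_{\sigma,\tau}(R_k>k\delta_k\text{ for some }k\ge n)=o(e^{-n\varepsilon_n}).$$
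*In particular, taking $\varepsilon_n=0$, this strategy guarantees against every $\sigma$ that*
$$\limsup_n\frac{R_n}{n^{2/3}(\log\log n)^{1/3}}\le c\quad\text{almost surely.}$$

*ii. If $\kappa>0$, there are $c'>0$ and a strategy $\sigma$ such that, for every $\tau$, this upper limit is at least $c'$ almost surely. The strategy $\sigma$ ignores the signals and the actions of player II. Any positive $c'<(27\kappa_0^2/4)^{1/3}$ can be obtained.*

The condition $\kappa>0$ holds in every game whose minimax expected regret is not $o(n^{2/3})$; see section 5.5. So whenever the rate $n^{-1/3}$ of [14] and [9] is tight in expectation, it cannot hold almost surely. The correct almost sure rate is $(\log\log n/n)^{1/3}$.

### 3.1 Examples

Take $S=T=B=\{1,2\}$ and $G(s,t)=1_{\{s\ne t\}}$, and let the signal be $s$. The pieces are the two columns of $G$. By the inequality of arithmetic and geometric means we may take $x_1=x_2$ in (3.2). Maximizing over this common value gives $(1+e^\eta)/(e^{\eta p_1}+e^{\eta p_2})$, which is largest at $p_1=1/2$. Hence
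$$D(\eta)=\eta^{-1}\log\cosh(\eta/2),\qquad\kappa=0.$$

The second example is a variant of the last example in [15], and its monitoring is not statistically perfect. Let $S=\{1,2,3\}$. Player II may guess $s$, paying $1$ if he is wrong and $0$ otherwise, and then observes nothing. He may instead inspect, paying $1$, and then learns only whether $s=1$. Here
$$\Phi(x)=\min\{1-x(1),\ (1+x(1))/2\}.$$
The set $F_I$ consists of the uniform distribution, so the game is regular. At that point inspection has $c_t(x)=1/3$.

By the proof of Lemma 4.1 we may take $J=I$ and $\bar h=0$. With $a_i=h_i(1)$, condition (3.3) reads $\frac94(p_1a_1^2+p_2a_2^2)\le\frac13$, and the gain is $\frac32p_1a_1$. The maximum is at $p_1=1/2$, and $\kappa=1/\sqrt{12}$. Therefore
$$D(\eta)\sim\sqrt{\eta/12},\qquad d(n,\varepsilon)\sim(9\varepsilon/16)^{1/3}.$$

## 4 Preliminaries

### 4.1 The pieces of Φ

The hypograph of $\Phi$ is a projection of the polyhedron
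$$\{(x,x',w):x,x'\in\Delta(S),\ x'Q=xQ,\ w\le x'G_t\text{ for all }t\}.$$
So $\Phi$ is concave and piecewise linear, and it is the minimum of its pieces. In particular $v(x)\le\Phi(x)\le x\ell_i$.

If $hQ=0$, then $\sum_sh(s)=0$ and $\Phi$ is constant in direction $h$. On an open set where $\Phi$ agrees with piece $i$, this gives $h\ell_i=0$. Hence, for the Euclidean norm and some constant $L$,
$$|h\ell_i|\le L\|hQ\|\qquad(h\in\mathbb R^S,\ i\in I).\tag{4.1}$$

### 4.2 Power means

For $a\in\mathbb R_+^I$ and $p\in\Delta(I)$, put
$$M_\rho(a;p)=\Big(\sum_ip_ia_i^\rho\Big)^{1/\rho}\quad(0<\rho\le1),\qquad M_0(a;p)=\prod_ia_i^{p_i}.$$
Then $M_\rho$ decreases to $M_0$ as $\rho\downarrow0$. For fixed $\rho\in[0,1/2]$, the gap $U_\rho=M_1-M_\rho$ has three properties.

(M1) $U_\rho(a;p)\ge U_{1/2}(a;p)=\operatorname{Var}_p(\sqrt{a})$.

(M2) If $\rho>0$, and $p'\in\Delta(I)$ and $\lambda\in[0,1]$ satisfy $p\ge\lambda p'$, then $U_\rho(a;p)\ge\lambda U_\rho(a;p')$. Indeed $U_\rho$ is nonnegative and concave in $p$.

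(M3) If $a_i=\mu(1+e_i)$ on the support of $p$, with $|e_i|\le r\le1/2$, then Taylor's formula gives
$$U_\rho(a;p)=\mu\Big[\frac{1-\rho}2\operatorname{Var}_p(e)+O(r^3)\Big].$$

Write $A(t,b)=(A_i(t,b))_{i\in I}$ and define
$$D_\rho(\eta)=\frac1\eta\log\max_{p,\mathbf x}\min_t\sum_bM_\rho(A(t,b);p).$$
For $\rho>0$ the maximand is continuous on a compact set, and it decreases pointwise as $\rho\downarrow0$. The sets on which it is at least the limit of its maxima are nested, compact and nonempty, so they have a common point. It follows that the maximum in (3.2) is attained, and that
$$D_\rho(\eta)\downarrow D(\eta)\quad\text{as }\rho\downarrow0.\tag{4.2}$$

Expanding the exponential in $\sum_bM_1$ gives, uniformly in $p$ and $\mathbf x$ as $\eta\to0$,
$$\sum_bM_\rho(A(t,b);p)=1+\eta\sum_ip_i\,x_iG^i_t-\sum_bU_\rho(A(t,b);p)+O(\eta^2).\tag{4.3}$$

### 4.3 Perturbations and regular games

Every perturbation satisfies $xG^i_t=c_t(x)$ for $i\in J$. By (3.3) it also satisfies
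$$(h_i-\bar h)Q(t,b)=0\quad\text{whenever }c_t(x)=0\text{ or }xQ(t,b)=0.\tag{4.4}$$

At a maximizer of $v$ we have $v=\Phi$. Taking $h_i=0$ there shows that $\kappa\ge\kappa_0\ge0$.

The linear function with coefficients $\sum p_i\ell_i$ dominates $v$ and touches it at $x$. Differentiating in the feasible direction $\bar h$ gives $\min_{t:c_t(x)=0}\bar hG_t\le\sum p_i\bar h\ell_i$. Hence
$$\Gamma\le-\sum_{i\in J}p_i(h_i-\bar h)\ell_i.\tag{4.5}$$
By (3.3), $\sum p_i\|(h_i-\bar h)Q\|^2\le2\sum_tc_t(x)$. Together with (4.1) and (4.5), this proves $\kappa<\infty$.

As usual, $G$ is *nondegenerate* if no $x$ has more pure best replies than there are points in its support. Almost every matrix has this property.

**Lemma 4.1.** *In a regular game $\kappa_0=\kappa$. If $G$ is nondegenerate and $\Phi=v$, the game is regular.*

*Proof.* Take a perturbation with $\Gamma>0$. Then $|J|\ge2$ by (4.5). The set $F_J$ is convex, since it is defined in $\Delta(S)$ by the inequalities $xG^i_t\ge0$ for $i\in J$ and $t\in T$.

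Choose a completely mixed $x^\circ\in F_J$ and $\lambda\in(0,1)$. Put
$$x'=\lambda x+(1-\lambda)x^\circ,\qquad h_i'=\lambda(h_i-\bar h)\in K_{x'}.$$
We have $x'Q\ge\lambda xQ$ and $c_t(x')\ge\lambda c_t(x)$, so (3.3) holds for $x'$, $p$ and $(h'_i)$. This perturbation has mean zero, and by (4.5) its gain is at least $\lambda\Gamma$. Letting $\lambda\to1$ proves the first claim.

If $\Phi=v$, every piece is a column of $G$. A nonempty $F_J$ is then the projection of a bounded face of the $|S|$-dimensional polyhedron
$$\{(x,w):x\in\Delta(S),\ w\le xG_t\text{ for all }t\}.$$
At a vertex of this face, nondegeneracy allows at most $|S|$ binding inequalities. They are therefore linearly independent. So we can move from the vertex while keeping the binding payoff constraints binding and making every zero coordinate of $x$ positive. ∎

### 4.4 Martingales

We use three standard facts.

- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever reaches $a>0$ with probability at most $1/a$.
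- *Azuma's inequality.* A sum of $n$ martingale differences bounded by $c$ is at least $z>0$ with probability at most $\exp(-z^2/(2nc^2))$.
- *Lévy's Borel–Cantelli lemma.* If $E_j\in\mathcal F_j$ and $\sum_jP(E_j\mid\mathcal F_{j-1})=\infty$ almost surely, then almost surely infinitely many $E_j$ occur.

## 5 Proof of the main result

**Outline of the proof**

i. Section 5.1 constructs a strategy whose guarantee is expressed through $D_\rho$.

ii. Section 5.2 proves the converse bound and deduces parts i–iii of Theorem 3.2.

iii. Section 5.3 studies small $\eta$ and proves part iv.

iv. Section 5.4 turns a perturbation into a lower bound on tail probabilities. Section 5.5 then derives Theorems 3.3 and 3.4.

### 5.1 The strategy

Fix $\rho\in(0,1/2]$ and put $\gamma=\rho/(1-\rho)$, so that $1+1/\gamma=1/\rho$.

**Lemma 5.1.** *Let $\alpha>D_\rho(\eta)$, and let $p\in\Delta(I)$ have full support. There are $y\in\Delta(T)$ and positive numbers $u_i(t,b)$ such that*
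$$\sum_ip_i\,u_i(t,b)^{-\gamma}\le1\quad\text{for all }t,b,\tag{5.1}$$
$$\sum_{t,b}y(t)\,Q(s,t)(b)\,e^{\eta G^i(s,t)}u_i(t,b)\le e^{\eta\alpha}\quad\text{for all }i,s.\tag{5.2}$$

*Proof.* The set $\mathcal U=\{u\in(0,\infty)^I:\sum p_iu_i^{-\gamma}\le1\}$ is convex. Hence the arrays $(y(t)u(t,b))_{t,b}$, with $y\in\Delta(T)$ and all $u(t,b)\in\mathcal U$, form a convex set. The left sides of (5.2) are linear in this array, so they range over a convex subset of $\mathbb R^{I\times S}$.

Suppose the lemma fails. Then this subset misses the open set on which all coordinates are below $e^{\eta\alpha}$. Separation gives a probability on $I\times S$ under which the average of the left sides is always at least $e^{\eta\alpha}$. Write this probability as $w_ix_i(s)$, with $w\in\Delta(I)$ and $x_i\in\Delta(S)$. Taking $y$ concentrated on $t$, we obtain
$$\sum_b\ \inf_{u\in\mathcal U}\ \sum_iw_iA_i(t,b)u_i\ge e^{\eta\alpha}\quad\text{for every }t.\tag{5.3}$$

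For positive numbers $a_i$, put $Z=\sum p_i^{1-\rho}a_i^\rho$ and $u_i=(p_i/a_i)^{1-\rho}Z^{1/\gamma}$. Then $u\in\mathcal U$ and $\sum a_iu_i=Z^{1/\rho}$. Thus $\inf_{\mathcal U}\sum a_iu_i\le Z^{1/\rho}$. Approximating from above extends this inequality to nonnegative $a_i$.

Apply it with $a_i=w_iA_i(t,b)$. By Hölder's inequality, $0<\sum p_i^{1-\rho}w_i^\rho\le1$. Let $q\in\Delta(I)$ be proportional to $(p_i^{1-\rho}w_i^\rho)_i$. Then each infimum in (5.3) is at most $M_\rho(A(t,b);q)$. Since $q$ does not depend on $t$ or $b$, (5.3) implies $D_\rho(\eta)\ge\alpha$, a contradiction. ∎

**Proposition 5.2.** *Let $\eta_1\ge\eta_2\ge\dots>0$ and $\alpha_k>D_\rho(\eta_k)$. There is a strategy $\tau$ such that, for all $\sigma$, $N$ and $z$,*
$$P_{\sigma,\tau}\Big(R_n\ge\sum_{k\le n}\alpha_k+z\text{ for some }n\le N\Big)\le m^{1/\rho}e^{-\eta_Nz}.\tag{5.4}$$
*If $\eta_k=\eta$ and $\alpha_k=\alpha$ for all $k$, then also*
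$$E_{\sigma,\tau}e^{\eta R_n}\le m^{1/\rho}e^{n\eta\alpha}.\tag{5.5}$$

*Proof.* Player II keeps scores $Y^i_k$, starting from $Y^i_0=0$. In period $k$ he applies Lemma 5.1 to $\eta_k$, $\alpha_k$ and the weights $p_i\propto\exp(\gamma\eta_kY^i_{k-1})$. He draws $t_k$ from the resulting $y$, observes $b_k$, and sets
$$Y^i_k=Y^i_{k-1}-\eta_k^{-1}\log u_i(t_k,b_k).$$

By (5.1), followed by Jensen's inequality (the usual device for decreasing rates, as in [5]),
$$\frac1m\sum_ie^{\gamma\eta_kY^i_k}\le\frac1m\sum_ie^{\gamma\eta_kY^i_{k-1}}\le\Big(\frac1m\sum_ie^{\gamma\eta_{k-1}Y^i_{k-1}}\Big)^{\eta_k/\eta_{k-1}},$$
where $\eta_0=\eta_1$. By induction the left side is at most $1$. So along every play
$$Y^i_n\le\frac{\log m}{\gamma\eta_N}\qquad(n\le N).\tag{5.6}$$

Put $X^i_n=R^i_n-\sum_{k\le n}\alpha_k-Y^i_n$. By (5.2), the conditional expectation of $\exp(\eta_k(X^i_k-X^i_{k-1}))$, given the whole past and $s_k$, is at most $1$. For $k\le N$, Jensen's inequality gives the same bound with $\eta_N$ in place of $\eta_k$. Thus $\exp(\eta_NX^i_n)$, $n\le N$, is a supermartingale that starts at $1$.

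On the event in (5.4), by (5.6), one of these $m$ supermartingales reaches $m^{-1/\gamma}e^{\eta_Nz}$. Ville's inequality gives (5.4).

For constant parameters, (5.6) gives $e^{\eta R_n}\le m^{1/\gamma}e^{n\eta\alpha}\sum_ie^{\eta X^i_n}$. Taking expectations proves (5.5). ∎

The use of supermartingales to bound line-crossing probabilities is classical; see Howard, Ramdas, McAuliffe and Sekhon [8].

### 5.2 The converse

The next argument is related to the proof that adaptivity does not improve the error exponents for testing between two channels (Hayashi [7]).

**Proposition 5.3.** *Let $(p,\mathbf x)$ attain the maximum in (3.2), and let $\sigma_i$ be the stationary strategy with distribution $x_i$. For all $\tau$ and $n$,*
$$\max_iE_{\sigma_i,\tau}e^{\eta R_n}\ge e^{n\eta D(\eta)}.$$

*Proof.* For a history $\omega=(t_1,b_1,\dots,t_n,b_n)$ of player II, let $\tau(\omega)$ be the product of the conditional probabilities that $\tau$ assigns to $t_1,\dots,t_n$. Summing over the actions of player I gives
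$$E_{\sigma_i,\tau}e^{\eta R^i_n}=\sum_\omega\tau(\omega)\prod_{k\le n}A_i(t_k,b_k).$$
By Hölder's inequality,
$$\prod_i\big(E_{\sigma_i,\tau}e^{\eta R^i_n}\big)^{p_i}\ge\sum_\omega\tau(\omega)\prod_{k\le n}M_0(A(t_k,b_k);p).$$
For every $t$ we have $\sum_bM_0(A(t,b);p)\ge e^{\eta D(\eta)}$. Sum over $(t_n,b_n)$, then over $(t_{n-1},b_{n-1})$, and so on. The right side is at least $e^{n\eta D(\eta)}$. Since $R_n\ge R^i_n$, the claim follows. ∎

*Proof of Theorem 3.2, parts i–iii.* If $\delta>D(\eta)$, then (4.2) provides $\rho$ with $\delta>D_\rho(\eta)$. Apply Proposition 5.2 with $\eta_k=\eta$ and $\alpha_k=\delta$, and let $N\to\infty$. This proves i, with $C=m^{1/\rho}$.

Part iii follows from (5.5) and Proposition 5.3.

For ii, suppose (3.4) holds against every $\sigma_i$. There is a constant $C'>0$ with $R_n-n\delta\le C'n$ along every play. Hence
$$E_{\sigma_i,\tau}e^{\eta(R_n-n\delta)}\le1+\int_0^{C'n}\eta e^{\eta z}\,Ce^{-\eta z}\,dz=O(n).$$
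Proposition 5.3 then forces $\delta\ge D(\eta)$. ∎

### 5.3 The constant κ

In this section $\theta=\sqrt\eta$.

**Lemma 5.4.** $\liminf_{\eta\to0}D(\eta)/\sqrt\eta\ge\kappa$.

*Proof.* Take a perturbation with gain $\Gamma$ and a number $\lambda\in(0,1)$. Put $x_i=x+\lambda\theta h_i$ for $i\in J$. These are probability vectors when $\theta$ is small.

If $c_t(x)=0$ or $xQ(t,b)=0$, then by (4.4) the number $x_iQ(t,b)$ is the same for all $i\in J$. In that case (M3) gives $U_0(A(t,b);p)=O(\theta^4)$. For the other pairs $(t,b)$, apply (M3) with $\mu=xQ(t,b)$. Using (3.3), we get
$$\sum_bU_0(A(t,b);p)\le\lambda^2\theta^2c_t(x)+O(\theta^3).$$
Therefore, by (4.3),
$$\sum_bM_0(A(t,b);p)\ge\begin{cases}1+\lambda\Gamma\theta^3-O(\theta^4)&\text{if }c_t(x)=0,\\ 1+(1-\lambda^2)c_t(x)\theta^2-O(\theta^3)&\text{if }c_t(x)>0.\end{cases}$$
So $D(\eta)\ge\lambda\Gamma\theta-O(\theta^2)$. Since $\lambda$ and the perturbation are arbitrary, the lemma follows. ∎

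The reverse inequality takes more care. The maximizers $x_i$ need not be close to one another, and some weights and signal probabilities may tend to zero.

**Lemma 5.5.** *For $0<\rho\le1/2$,*
$$\limsup_{\eta\to0}\frac{D_\rho(\eta)}{\sqrt\eta}\le\frac{\kappa}{\sqrt{1-\rho}}.$$

*Proof.* Suppose $a>0$ and $D_\rho(\eta)\ge a\theta$ along a sequence $\theta\to0$. We construct a perturbation with gain at least $a\sqrt{1-\rho}$.

For each $\theta$ take a maximizer $(p,\mathbf x)$ in the definition of $D_\rho$, and put $\bar x=\sum p_ix_i$. Passing to a subsequence, assume $p\to p^*$ and $\bar x\to x^*$. Let $J$ be the support of $p^*$. By (4.3), for every $t$,
$$\bar xG_t-\sum_ip_ix_i\ell_i-\theta^{-2}\sum_bU_\rho(A(t,b);p)\ge a\theta-O(\theta^2).\tag{5.7}$$

*Step 1: the signal distributions are close.* By (5.7), each $U_\rho(A(t,b);p)$ is $O(\theta^2)$. Since $A_i(t,b)=(1+O(\theta^2))\,x_iQ(t,b)$, property (M1) gives
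$$\operatorname{Var}_p\big(\sqrt{x_iQ(t,b)}\big)=O(\theta^2).\tag{5.8}$$
Squaring is Lipschitz on $[0,1]$. So the vectors $w_i=(x_i-\bar x)Q/\theta$ satisfy $\sum_ip_i\|w_i\|^2=O(1)$.

For $i\notin J$ it follows that $p_i\|w_i\|\to0$. For $i\in J$ we may assume $w_i\to w_i^*$. Since $\sum_ip_iw_i=0$, we have $\sum_{i\in J}p_i^*w_i^*=0$.

*Step 2: the pieces in $J$ touch $v$ at $x^*$.* Put $r_i=(x_i\ell_i-v(\bar x))/\theta$. From $v(\bar x)\le\bar x\ell_i$ and (4.1) we get $r_i\ge-L\|w_i\|$. Taking for $t$ a best reply to $\bar x$ in (5.7) gives $\sum_ip_ir_i\le-a+o(1)$.

Each term $p_ir_i$ is bounded below, so each is bounded. The terms with $i\notin J$ are at least $-o(1)$. Hence $r_i=O(1)$ for $i\in J$, and
$$\sum_{i\in J}p_i^*r_i\le-a+o(1).\tag{5.9}$$
For $i\in J$, the bounds on $r_i$ and $w_i$ give $\bar x\ell_i-v(\bar x)=O(\theta)$. Thus $x^*\ell_i=v(x^*)$.

Also $\sum_ip_ix_i\ell_i=v(\bar x)+O(\theta)$. So (5.7) yields
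$$\limsup\ \theta^{-2}\sum_bU_\rho(A(t,b);p)\le c_t(x^*).\tag{5.10}$$

*Step 3: the information constraint.* Suppose $x^*Q(t,b)=0$, and let $i,j\in J$. The square roots of $x_iQ(t,b)$ and $x_jQ(t,b)$ tend to zero, and by (5.8) they differ by $O(\theta)$. So the two numbers themselves differ by $o(\theta)$. The $w_i^*(t,b)$ are thus equal for $i\in J$. They have mean zero, so they vanish.

Suppose instead $x^*Q(t,b)>0$. Since $p\ge(1-o(1))p^*$, we may replace $p$ by $p^*$ using (M2), and then apply (M3) with $\mu=\bar xQ(t,b)$. From (5.10) we conclude that
$$\frac{1-\rho}2\sum_{i\in J}p_i^*\sum_b\frac{w_i^*(t,b)^2}{x^*Q(t,b)}\le c_t(x^*)\quad\text{for every }t.\tag{5.11}$$

*Step 4: feasible directions.* Let $\pi$ be a probability on $J\times I$ with marginals $p^*$ and $p$, chosen so that $\pi(i,i)=\min(p^*_i,p_i)$. Then $\pi(i,j)\to0$ for $j\ne i$. For $i\in J$ put
$$x_i'=\frac1{p_i^*}\sum_j\pi(i,j)x_j\in\Delta(S),\qquad h_i^\theta=\frac{x_i'-x^*}\theta\in K_{x^*}.$$
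We have $\sum_{i\in J}p_i^*x_i'=\bar x$. Moreover
$$\frac{(x_i'-x_i)Q}\theta=\frac1{p_i^*}\sum_{j\ne i}\pi(i,j)(w_j-w_i)\to0,$$
because $\pi(i,j)\|w_j\|\le\sqrt{\pi(i,j)}\,\sqrt{p_j}\,\|w_j\|$.

Take means of the $h_i$ under $p^*$ from now on. It follows that $(h_i^\theta-\bar h^\theta)Q\to w_i^*$. If $c_t(x^*)=0$, then $x^*G^i_t=0$ for $i\in J$. So (4.1) and (5.9) give
$$\sum_{i\in J}p_i^*h_i^\theta G^i_t=\frac1\theta\Big(\bar xG_t-\sum_{i\in J}p_i^*x_i'\ell_i\Big)\ge-\sum_{i\in J}p_i^*r_i-o(1)\ge a-o(1).$$

Consider the set of pairs $\big(((h_i-\bar h)Q)_{i\in J},\,g\big)$, where $h_i\in K_{x^*}$ and $g\le\sum p_i^*h_iG^i_t$ for every $t$ with $c_t(x^*)=0$. It is a linear image of a polyhedral cone, so it is closed. We have just shown that $(w^*,a)$ is a limit of its points. Hence some family $(h_i)$ realizes $(w^*,a)$.

By step 2 and (5.11), the point $x^*$, the weights $p^*$ and the vectors $\sqrt{1-\rho}\,h_i$ form a perturbation. Its gain is at least $a\sqrt{1-\rho}$. ∎

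Since $D\le D_\rho$ for every $\rho>0$, the two lemmas prove part iv. The proof of Theorem 3.2 is complete.

### 5.4 A lower bound on tail probabilities

We use a change of measure, as in the high-probability lower bounds of Gerchinovitz and Lattimore [4]. To obtain the exact constant, we match the size of the deviation to what player II spends on information.

**Lemma 5.6.** *Take a perturbation with gain $\Gamma>0$. There are $c>0$, $\varepsilon_0>0$ and a finite set $H\subset K_x$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $n\varepsilon\ge1/\varepsilon_0$. Let player I draw $h$ uniformly from $H$ and then play the stationary strategy $x+\varepsilon^{1/3}h$. Then, for every $\tau$,*
$$P\Big(\max_{i\in J}R^i_n>cn\varepsilon^{1/3}\Big)>e^{-n\varepsilon}.$$
*If the perturbation is centered, $c$ may be any positive number below $(27\Gamma^2/4)^{1/3}$.*

*Proof.* Now let $\theta=\varepsilon^{1/3}$. For $y\in\Delta(T)$ put
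$$\chi(y)=\theta^{-1}\sum_ty(t)c_t(x),\qquad V(y,h)=\theta^{-1}\sum_ty(t)V_t(h).$$
For $i\in J$ we have
$$(x+\theta h)G^iy=\theta\big(\chi(y)+hG^iy\big).\tag{5.12}$$

*Step 1: the set $H$.* We choose $c$, $H$, a reference element $h^0\in H$, and constants $\xi\in(0,1)$ and $\bar\chi$, all independent of $\theta$. Say that $h\in H$ *serves* $y$ if both of the following hold:

(a) $\chi(y)+hG^iy\ge c+\xi$ for some $i\in J$;

(b) either $h=h^0$, or else $\chi(y)\le\bar\chi$ and $V(y,h-h^0)\le1-\xi$.

We want every $y$ to be served once $\theta$ is small. Write $W_i=V(y,h_i-\bar h)$, $g_i=h_iG^iy$ and $p_{\min}=\min_{i\in J}p_i$. By (3.3), $\sum p_iW_i\le\chi(y)$. If $\chi(y)\le\bar\chi$, then $y$ puts mass $O(\theta)$ outside the best replies to $x$, and so $\sum p_ig_i\ge\Gamma-O(\theta)$.

For an arbitrary perturbation, let $\mu=\max_{i,t}|\bar hG^i_t|$ and set
$$h^0=a\bar h,\qquad H=\{h^0\}\cup\{ah_i:i\in J\},\qquad\bar\chi=a(\mu+\Gamma),\qquad c=\xi=a\Gamma/4.$$
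Here $a>0$ is so small that $\xi\le1/2$ and $a^2\bar\chi/p_{\min}\le1/2$. If $\chi(y)>\bar\chi$, then $h^0$ serves $y$. Otherwise some $g_i$ is at least $\Gamma/2$, and $ah_i$ serves $y$.

For a centered perturbation and a given $c<3(\Gamma/2)^{2/3}$, choose $0<\xi<\min(1,\Gamma)$ such that
$$\Gamma'=(1-\xi)^2(\Gamma-\xi)\quad\text{satisfies}\quad3(\Gamma'/2)^{2/3}\ge c+2\xi.$$
Set $h^0=0$ and $\bar\chi=c+1$. Take a finite set $\mathcal A$ of positive numbers such that, for each $r\in[\xi,\ \xi+\bar\chi/p_{\min}]$, some $a\in\mathcal A$ satisfies
$$(1-\xi)^2\le a\sqrt r\le1-\xi.$$
Let $H=\{0\}\cup\{ah_i:a\in\mathcal A,\ i\in J\}$.

If $\chi(y)>\bar\chi$, then $0$ serves $y$. Otherwise $\sum p_ig_i\ge\Gamma-\xi$, while $\sum p_i\sqrt{W_i+\xi}\le\sqrt{\chi(y)+\xi}$. Hence for some $i$
$$\frac{g_i}{\sqrt{W_i+\xi}}\ge\frac{\Gamma-\xi}{\sqrt{\chi(y)+\xi}}.$$
Choose $a\in\mathcal A$ for $r=W_i+\xi$. Since $\bar hQ=0$, we have $V(y,ah_i)=a^2W_i\le1-\xi$. Also
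$$\chi(y)+ag_i\ge\chi(y)+\frac{\Gamma'}{\sqrt{\chi(y)+\xi}}\ge3(\Gamma'/2)^{2/3}-\xi\ge c+\xi,$$
because the minimum of $u+\Gamma'/\sqrt u$ over $u>0$ is $3(\Gamma'/2)^{2/3}$. So $ah_i$ serves $y$.

In both constructions, each $(h-h^0)Q$ is a multiple of some $(h_i-\bar h)Q$.

*Step 2: the change of measure.* Let $P_h$ be the law of the play when player I uses $x+\theta h$. Let $y$ be the frequency vector of $t_1,\dots,t_n$. The log-likelihood ratio of the history of player II is
$$Z_h=\sum_{k\le n}\log\frac{(x+\theta h^0)Q(t_k,b_k)}{(x+\theta h)Q(t_k,b_k)}.$$
By (4.4), the numerator and denominator coincide if $c_{t_k}(x)=0$ or $xQ(t_k,b_k)=0$. In a period with $c_{t_k}(x)>0$ the term is $O(\theta)$. Its conditional mean under $P_{h^0}$, given the past and $t_k$, is $\theta^2V_{t_k}(h-h^0)+O(\theta^3)$.

If $\chi(y)\le\bar\chi$, the number of such periods is at most a fixed number $\bar n=O(n\theta)$. The conditional means then add up to $n\varepsilon\,(V(y,h-h^0)+O(\theta))$. The martingale part, stopped after $\bar n$ such periods, has variance $O(n\varepsilon)$. By Chebyshev's inequality it exceeds $\xi n\varepsilon/4$ with probability $O(1/(n\varepsilon))$. These estimates are uniform in $\tau$.

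Let $E_h$ be the event that $h$ serves $y$ and $Z_h\le(1-\xi/2)n\varepsilon$. It depends only on the history of player II. Note that $Z_{h^0}=0$. For $\varepsilon_0$ small, step 1 and the estimates above give $\sum_hP_{h^0}(E_h)\ge1/2$. Therefore
$$\sum_{h\in H}P_h(E_h)\ge\tfrac12e^{-(1-\xi/2)n\varepsilon}.$$

*Step 3: realized regret.* Under $P_h$, the difference $R^i_n-n(x+\theta h)G^iy$ is a sum of bounded martingale differences. By Azuma's inequality, the probability that it is at most $-\xi n\theta$ is bounded by $\exp(-c_0n\theta^2)$, for a constant $c_0>0$.

On $E_h$, outside these exceptional events, (a) and (5.12) give $\max_{i\in J}R^i_n>cn\theta$. The probability in the lemma is thus at least
$$\frac1{2|H|}e^{-(1-\xi/2)n\varepsilon}-m\,e^{-c_0n\varepsilon/\theta}.$$
This exceeds $e^{-n\varepsilon}$ if $\varepsilon_0$ is small enough. ∎

### 5.5 Final step

*Proof of Theorem 3.3.* The lower bounds follow from Lemma 5.6.

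For the upper bound take $\kappa'>\kappa$, and choose $\rho\in(0,1/2]$ with $\kappa/\sqrt{1-\rho}<\kappa'$. By Lemma 5.5,
$$D_\rho(\eta)<\kappa'\sqrt\eta\quad\text{for all small }\eta.\tag{5.13}$$
Apply (5.4), with $N\to\infty$, to the constant parameters
$$\eta=(2\varepsilon/\kappa')^{2/3},\qquad\alpha=\kappa'\sqrt\eta,\qquad z=\frac{n\varepsilon+\rho^{-1}\log m}{\eta}.$$
For $k\ge n$ we have $k\alpha+z\le k(\alpha+z/n)$. Hence
$$d(n,\varepsilon)\le\alpha+z/n=(1+o(1))\big(27\kappa'^2\varepsilon/4\big)^{1/3}.$$
Let $\kappa'\downarrow\kappa$. The claim about regular games follows from Lemma 4.1. ∎

By Jensen's inequality, (5.5) also gives $ER_n\le n\alpha+(\log m)/(\rho\eta)$. Take $\rho=1/2$, use Lemma 5.5, and optimize $\eta$ for the horizon $n$. This gives
$$\inf_\tau\sup_\sigma E_{\sigma,\tau}R_n\le\big(3(\kappa^2\log m)^{1/3}+o(1)\big)n^{2/3},$$
which justifies the comment after Theorem 3.4.

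*Proof of Theorem 3.4, part i.* Note that $(243\kappa^2/16)^{1/3}=3(3\kappa/4)^{2/3}$. Choose $\kappa'>\kappa$ and $\xi>0$ such that
$$\beta=(3\kappa'/4)^{2/3}\quad\text{satisfies}\quad(1+\xi)(3+\xi)\beta<c,$$
and choose $\rho$ as for (5.13).

Put $\lambda_n=n\varepsilon_n+\log\log(n+3)$. Then $\lambda_n$ increases to infinity and $\lambda_n/n$ decreases to zero. Use Proposition 5.2 with $\eta_k=\beta^{-1}(\lambda_k/k)^{2/3}$, and with positive numbers $\alpha_k>D_\rho(\eta_k)$ that equal $\kappa'\sqrt{\eta_k}$ for large $k$. Then
$$\sum_{k\le N}\alpha_k\le\tfrac32\kappa'\beta^{-1/2}N^{2/3}\lambda_N^{1/3}+O(1)=2\beta N^{2/3}\lambda_N^{1/3}+O(1).$$
In (5.4) take $z=((1+\xi)\lambda_N+\rho^{-1}\log m)/\eta_N$. Outside an event of probability at most $e^{-(1+\xi)\lambda_N}$,
$$R_k\le(3+\xi+o(1))\,\beta N(\lambda_N/N)^{1/3}\quad\text{for all }k\le N.$$

Apply this to $N_j=\lceil(1+\xi)^j\rceil$. For large $j$ and $N_{j-1}<k\le N_j$, the right side is at most $ck(\lambda_k/k)^{1/3}=k\delta_k$. So for large $n$ the probability in the theorem is at most
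$$\sum_{j:N_j\ge n}e^{-(1+\xi)\lambda_{N_j}}\le e^{-n\varepsilon_n}\sum_{j:N_j\ge n}\big(j\log(1+\xi)\big)^{-1-\xi}=o(e^{-n\varepsilon_n}).\qquad∎$$

*Proof of Theorem 3.4, part ii.* Take a perturbation with positive gain, and take $c$ and $H$ from Lemma 5.6. Fix an integer $q\ge2$. Divide time into blocks of lengths $n_j=q^j$, ending at times $N_j\le n_jq/(q-1)$.

In block $j$, player I uses the strategy of the lemma with $\varepsilon=(\log j)/n_j$ and a fresh draw from $H$. In the finitely many blocks where the lemma does not apply, he plays $x$.

Put $a_j=n_j^{2/3}(\log j)^{1/3}$. Given any past, the continuation of $\tau$ is again a strategy. So for large $j$, with conditional probability above $1/j$, some $R^i$ with $i\in J$ increases by more than $ca_j$ over block $j$. By Lévy's lemma this happens infinitely often, almost surely.

It remains to bound the contribution of earlier blocks. Let $\mu=\max_{h\in H,i,t}|hG^i_t|$, which does not depend on $q$. For $i\in J$ we have $xG^i_t\ge0$. So the conditional means of the increments of $R^i$ over block $l$ add up to at least $-\mu a_l$. Also
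$$\sum_{l<j}a_l\le\frac{a_j}{q^{2/3}-1}.$$
By Azuma's inequality and the Borel–Cantelli lemma, the martingale part of $R^i_n$ is almost surely $o(n^{2/3})$.

Since $\log\log N_j\sim\log j$, almost surely
$$\limsup_n\frac{R_n}{n^{2/3}(\log\log n)^{1/3}}\ge(1-1/q)^{2/3}\Big(c-\frac\mu{q^{2/3}-1}\Big),$$
provided $q$ is large enough for the right side to be positive. The right side tends to $c$ as $q\to\infty$. Centered perturbations with gain close to $\kappa_0$ give the last assertion. ∎

## 6 Conclusion

The function $D$ describes exactly, for every finite game, which exponential bounds on regret can be guaranteed. It answers, on the exponential scale, Rustichini's question about how payoffs and signals determine the speed of convergence. It also shows that on this scale an opponent who sees everything is no more dangerous than one who chooses among $m$ stationary strategies. The proof uses no approachability theorem.

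Three matters are not settled here.

- The constant in Theorem 3.3 is determined only when $\kappa_0=\kappa$.
- Even in that case, the two constants in Theorem 3.4 differ by the factor $(9/4)^{1/3}$, about $1.31$.
- When $\kappa=0$, Theorem 3.2 remains exact, but we have not computed the order of $D$ near zero. The example with expected regret $n^{4/7}$ in [10] suggests that several orders occur.
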